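# Limit points of the affine scaling algorithm with inexact steps for degenerate convex programming problems

Claude

*Autonomous unpublished manuscript*

We study the affine scaling algorithm for minimizing a differentiable convex function with bounded level sets over a polyhedron, when each step attains only a fraction $\beta$ of the best decrease on the ellipsoid. Let the step-sizes lie in a compact subinterval of $(0,\beta/(1+\beta))$. Without any nondegeneracy condition, we show that some accumulation point (the limit, if the function is strictly convex) is optimal on a face that keeps at most a proportion $1-\beta^2$ of its active constraints as equalities. Conversely, every dual nondegenerate point that is optimal on a face with a smaller proportion is the limit of some run. This determines the accuracy needed for global convergence on each polyhedron of dimension at least two. If no constraint is repeated, the threshold is $\sqrt{1-1/\bar p}$, where $\bar p$ is the largest number of constraints active at a vertex. The upper bound on the step-sizes may be any number below one, provided that $\beta$ exceeds a constant depending only on that bound.

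## 0. Introduction

The affine scaling algorithm of Dikin [3] was extended to quadratic programming by Dikin and Zorkaltsev [5] and Ye [15]. Each iteration minimizes the objective function over an ellipsoid inscribed in the feasible region. Global convergence for convex quadratic programming was studied under primal nondegeneracy by Ye and Tse [16], and with very small step-sizes by Sun [10]. Tsuchiya [14] used the local Karmarkar potential function of [13] to prove it with the step-size $1/8$, for strictly convex problems satisfying a dual nondegeneracy condition. Monteiro and Tsuchiya [7] then covered all convex quadratic problems and every step-size below one. Monteiro and Wang [8] treated more general objective functions under primal nondegeneracy. For nonconvex quadratic functions see [1, 11].

Unless the objective function is linear, the subproblem has to be solved iteratively. In unconstrained trust region methods it is enough to secure a fixed fraction $\beta$ of the optimal decrease [9]. Coleman and Li [2] give sufficient decrease conditions for a constrained method, whose subproblem is derived from the complementarity conditions. We know of no corresponding analysis of Dikin's subproblem. In this paper we ask: *if each step attains the fraction $\beta$ of the optimal decrease, to which points can the algorithm converge?*

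The question is suggested by the two stages of the proof in [14]. The first stage shows that the limit is "face-optimal", that is, optimal on the smallest face containing it. The second improves this to optimality on the whole polyhedron. We show that these are the two ends of a scale parametrized by $\beta$, and we determine the scale. The number $\sqrt{(|E|-1)/|E|}$, which occurs in the potential reduction estimate of [14, lemma 4.1], turns out to be an exact threshold. Primal degeneracy, which does not affect global convergence of the exact algorithm, raises the accuracy required of the inexact one.

The proof has two new ingredients. One is a maximum principle, which bounds the scaled distance from a point of a polyhedral cone to a hyperplane by a count of constraints. The other is a local Karmarkar potential function in which the nonlinear part of the objective function is damped by the factor $1-\beta^2$.

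## 1. Problem and the main results

We consider the problem $\langle\mathbf D\rangle$:
$$
\text{minimize } F(x)\quad\text{subject to } x\in\mathscr P=\{x\in\mathbb R^n \mid \xi(x)=A^{\mathrm T}x-b\ge0\},\tag{1.1}
$$
where $A=(a_1,\dots,a_m)\in\mathbb R^{n\times m}$. We assume the following throughout.

**(A)** $\operatorname{Rank}(A)=n$, and there is an interior point, i.e., a point with $\xi(x)>0$.

**(B)** $F:\mathbb R^n\to\mathbb R$ is convex and differentiable, and its level sets in $\mathscr P$ are bounded.

The gradient $g$ of $F$ is then continuous. We write $[w]$ for the diagonal matrix of a vector $w$, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the 2-norm. For an interior point $x$ and a step-size $0<\mu<1$, put
$$
\Omega(x,\mu)=\{y \mid \|[\xi(x)]^{-1}(\xi(y)-\xi(x))\|\le\mu\},\qquad D(x,\mu)=F(x)-\min_{\Omega(x,\mu)}F .\tag{1.2}
$$
Let $0<\mu_{\min}\le\mu^{(\nu)}\le\mu_{\max}<1$. A sequence starting at an interior point is called a *$\beta$-sequence* if
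$$
x^{(\nu+1)}\in\Omega(x^{(\nu)},\mu^{(\nu)}),\qquad F(x^{(\nu)})-F(x^{(\nu+1)})\ge\beta D(x^{(\nu)},\mu^{(\nu)}).\tag{1.3}
$$
We take $0<\beta<1$. The exact algorithm generates a $\beta$-sequence for every such $\beta$.

We adopt the terminology of [14]. Faces are nonempty, and $\mathscr P$ itself is a face. The set of constraints active at $x$ is $E(x)$, and the set of those active on all of a face $\mathscr Y$ is $E(\mathscr Y)$. The subproblem $\langle\mathbf D_{\mathscr Y}\rangle$ is to minimize $F$ over $\mathscr Y$. A point $x^*$ is *face-optimal* if it solves $\langle\mathbf D_{\mathscr X}\rangle$ for the smallest face $\mathscr X$ containing it. Such a point is *dual nondegenerate* if $g(x^*)^{\mathrm T}x$ is not constant on any face properly containing $\mathscr X$.

For a face-optimal point we define
$$
k(x^*)=\min\{|E(\mathscr Y)| \;:\; x^*\text{ solves }\langle\mathbf D_{\mathscr Y}\rangle\}.\tag{1.4}
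$$
Thus $k(x^*)=0$ exactly when $x^*$ solves $\langle\mathbf D\rangle$. If the active constraints are linearly independent, $k(x^*)$ is the number of negative Lagrange multipliers.

**THEOREM 1.1**

Let $\mu_{\max}<\beta/(1+\beta)$. Every accumulation point of a $\beta$-sequence is face-optimal, and at least one of them satisfies
$$
k(x^*)\le(1-\beta^2)\,|E(x^*)|.\tag{1.5}
$$
If $F$ is strictly convex, the whole sequence converges to $x^*$.

The step-size $1/8$ is covered for every $\beta>1/7$. Larger step-sizes are covered by the next theorem.

**THEOREM 1.2**

For every $\bar\mu\in(0,1)$ there is $\beta_0<1$, depending only on $\bar\mu$, such that the conclusions of theorem 1.1 hold whenever $\mu_{\max}\le\bar\mu$ and $\beta\ge\beta_0$.

Apart from the case of equality, (1.5) describes the possible dual nondegenerate limits completely.

**THEOREM 1.3**

Let $x^*$ be a dual nondegenerate face-optimal point with $k(x^*)<(1-\beta^2)|E(x^*)|$. For every $\mu\in(0,1)$, some $\beta$-sequence with the constant step-size $\mu$ converges to $x^*$.

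For example, let $\beta=0.9$ and $\mu=1/8$, and consider a problem that is primal and dual nondegenerate and strictly convex. At most 19% of the multipliers at the limit are negative, and every face-optimal point with fewer than 19% negative multipliers is a limit.

To state the consequence for global convergence, put
$$
\beta^*(\mathscr P)=\max\left\{\sqrt{1-\frac{|E(\mathscr Y)|}{|E(x)|}}\;:\;\mathscr Y\text{ a facet},\ x\text{ a vertex of }\mathscr Y\right\}.\tag{1.6}
$$
This number depends on the given system of inequalities. If no constraint is a positive multiple of another, it equals $\sqrt{1-1/\bar p}$, where $\bar p=\max_x|E(x)|$.

**COROLLARY 1.4**

Let $n\ge2$.

(i) Let $\beta>\beta^*(\mathscr P)$, and let either $\mu_{\max}\le\sqrt2-1$ or $\beta\ge\beta_0(\mu_{\max})$. Then every accumulation point of every $\beta$-sequence solves $\langle\mathbf D\rangle$.

(ii) Let $\beta<\beta^*(\mathscr P)$. Then there is a strictly convex quadratic $F$ such that, for every constant step-size in $(0,1)$, some $\beta$-sequence converges to a non-optimal vertex.

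Theorem 1.2 with $\beta$ close to one also shows that, under (A) and (B), all accumulation points of the exact algorithm are optimal for any $\mu_{\max}<1$. For quadratic $F$ this is contained in [7], which in addition treats the dual estimates.

## 2. Preliminaries

We write $\lambda=1-\beta^2$ and $\phi(t)=-\log(1-t)$, with $\phi(1)=\infty$. The index $\nu$ is often omitted, and a superscript $+$ then refers to the next iterate. A subscript that is an index set selects components of a vector or columns of $A$.

Fix $x$ and $\mu$. Let $\hat x$ minimize $F$ over $\Omega(x,\mu)$, and put $\hat g=g(\hat x)$. With $\xi=\xi(x)$, define
$$
u=[\xi]^{-1}A^{\mathrm T}(A[\xi]^{-2}A^{\mathrm T})^{-1}\hat g,\qquad v(y)=[\xi]^{-1}(\xi-\xi(y)),\qquad e=D(x,\mu)-\mu\|u\|.
$$

**LEMMA 2.1**

We have $A[\xi]^{-1}u=\hat g$, $e\ge0$, and
$$
F(x)-F(y)\le e+u^{\mathrm T}v(y)\quad\text{for all }y\in\mathbb R^n.\tag{2.1}
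$$

*Proof*

The first relation is immediate, and it gives $\hat g^{\mathrm T}(x-y)=u^{\mathrm T}v(y)$. Since $u$ lies in the range of $v(\cdot)$, the maximum of this function over $\Omega(x,\mu)$ is $\mu\|u\|$. By the optimality of $\hat x$, the maximum is attained at $\hat x$. Hence $e=F(x)-F(\hat x)-\hat g^{\mathrm T}(x-\hat x)\ge0$, and (2.1) is the gradient inequality at $\hat x$. □

The next lemma controls an arbitrary block of components of an inexact step.

**LEMMA 2.2**

Let $u,v\in\mathbb R^m$, $e\ge0$, $\mu>0$, $\|v\|\le\mu$, and $e+u^{\mathrm T}v\ge\beta(e+\mu\|u\|)$. For an index set $I$, put
$$
N=(\beta^2\|u_I\|^2+\lambda\|u\|^2)^{1/2},\qquad X=\beta^2u_I^{\mathrm T}v_I+\lambda\beta(e+\mu\|u\|).
$$
Then
$$
X\ge\beta\|v_I\|N+\beta(1-\beta)e\qquad\text{and}\qquad X\ge\tfrac12\beta\lambda(e+\mu\|u\|).\tag{2.2}
$$

*Proof*

The case $u=0$ is clear, since $\lambda\ge1-\beta$. By homogeneity in $(u,e)$, we may otherwise assume $\|u\|=1$. The hypothesis reads $u^{\mathrm T}v\ge\beta\mu-(1-\beta)e$, so
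$$
\|v-\beta\mu u\|^2\le\lambda\mu^2+2\beta\mu(1-\beta)e.\tag{2.3}
$$
Keep only the components in $I$ on the left, expand, and multiply by $\beta/(2\mu)$. Since $\lambda\beta-\beta^2(1-\beta)=\beta(1-\beta)$, we obtain
$$
X\ge\frac{\beta}{2\mu}\left(\|v_I\|^2+\mu^2N^2\right)+\beta(1-\beta)e .
$$
The first inequality in (2.2) follows from the arithmetic-geometric mean inequality. The second follows from $N^2\ge\lambda$ and $1-\beta\ge\lambda/2$. □

**LEMMA 2.3**

Let $w\in\mathbb R^p$ and $\theta=\|w\|/\sqrt p$. If $\theta\le1/2$ and $|w_i|\le1-\theta$ for all $i$, then $\sum_i\phi(w_i)\le p\,\phi(\theta)$.

*Proof*

We may assume $\theta>0$ and $w\ge0$. The derivative of $\phi(t)-t^2/(2\theta(1-\theta))$ has the sign of $(\theta-t)(1-\theta-t)$. On $[0,1-\theta]$ this function is therefore largest at $t=\theta$. Sum over $t=w_i$ and use $\sum_i w_i^2=p\theta^2$. □

Different slack variables may tend to zero at different speeds. The following lemma lets us work with a set of constraints that depends on the subsequence.

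**LEMMA 2.4**

Let $z^{(\nu)}\in\mathbb R^m$, and suppose that the increments $\delta_i^{(\nu)}=z_i^{(\nu+1)}-z_i^{(\nu)}$ are bounded below. For every $c>0$ there is a subsequence along which $z^{(\nu)}$ converges in $[-\infty,\infty]^m$ and
$$
\sum_{i\in I}\delta_i^{(\nu)}\le c,\qquad\text{where } I=\{i\mid \lim z_i^{(\nu)}<+\infty\}.
$$

*Proof*

Suppose that there is no such subsequence. Then each $M$ has an $M'>M$ with the following property: if $\nu$ is large and no $z_i^{(\nu)}$ lies in $(M,M')$, then the sum of $\delta_i^{(\nu)}$ over $\{i\mid z_i^{(\nu)}\le M\}$ exceeds $c$. Indeed, violations with $M'\to\infty$ and $\nu\to\infty$ would yield the subsequence.

Let $\delta_i^{(\nu)}\ge-B$ with $B>0$, and put $C=c+mB$. Choose an integer $J$ with $(J-m)c>m^2B$, and numbers $M_0<\dots<M_J$ with $M_{j+1}\ge\max\{M_j',\,M_j+C+B\}$. Define
$$
\Phi_j(z)=\sum_{i=1}^m\min\{z_i,M_j+C\}\qquad(0\le j<J).
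$$
In any step, $\Phi_j$ decreases by at most $mB$. If $\nu$ is large and no $z_i^{(\nu)}$ lies in $(M_j,M_{j+1})$, then $\Phi_j$ increases by at least
$$
\sum_{i:\,z_i^{(\nu)}\le M_j}\min\{\delta_i^{(\nu)},C\}\ \ge\ c .
$$
Here the last inequality follows from the property above if none of these increments exceeds $C$, and from the choice of $C$ otherwise.

At most $m$ of the $J$ intervals are occupied. So $\sum_j\Phi_j$ eventually increases by at least $(J-m)c-m^2B>0$ in each step. This is impossible, because $\sum_j\Phi_j$ is bounded above. □

## 3. A maximum principle on polyhedral cones

Let $W\subseteq\mathbb R^p$ be a subspace containing a positive vector, and let $\ell$ be a linear function on $W$. We call $s\in\mathbb R^p$ a *representative* if $\ell(w)=s^{\mathrm T}w$ on $W$. We call an index set $Z$ *admissible* if

(a) $Z$ is the set of zero components of some nonnegative vector in $W$, and

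(b) $\ell\ge0$ on $\{w\in W\mid w\ge0,\ w_Z=0\}$.

The full index set is admissible.

The Cauchy–Schwarz inequality gives $\ell(w)\le\sqrt p\,\|[w]s\|$. A bound of this kind underlies the convergence rate of Tseng and Luo [12]. We need the following refinement.

**THEOREM 3.1**

Let $k$ be the least cardinality of an admissible set. For every positive $w\in W$ and every representative $s$,
$$
\ell(w)\le\sqrt{p-k}\;\|[w]s\|.\tag{3.1}
$$

*Proof*

We may assume that $\ell(w)>0$ for some positive $w\in W$. Let $f\in(0,p]$ be the supremum of $\ell(w)^2/\|[w]s\|^2$ over such $w$ and all representatives $s$.

Take a maximizing sequence $(w^\tau,s^\tau)$ in which $s^\tau$ minimizes $\|[w^\tau]s\|$ among the representatives. Then $r^\tau=[w^\tau]s^\tau$ lies in $W^\tau=[w^\tau]^{-1}W$. Rescale $w^\tau$ so that $\mathbf 1^{\mathrm T}r^\tau=\|r^\tau\|^2$; this common value tends to $f$. Passing to a subsequence, we may assume that $r^\tau\to r$, that $w^\tau$ converges in $[0,\infty]^p$, and that the orthogonal projections onto $W^\tau$ converge to the projection onto a subspace $W^\infty$. We have
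$$
r\in W^\infty,\qquad \mathbf 1^{\mathrm T}r=\|r\|^2=f .
$$

(1) *Each component of $r$ is 0 or 1.*

For small $d\in W^\tau$ and any $d'\perp W^\tau$, the vector $[w^\tau](\mathbf 1+d)$ is a positive element of $W$, and $s^\tau+[w^\tau]^{-1}d'$ is a representative. Apply the definition of $f$ to this pair and pass to the limit. We obtain
$$
(f+r^{\mathrm T}d)^2\le f\,\|[\mathbf 1+d](r+d')\|^2\qquad(d\in W^\infty\text{ small},\ d'\perp W^\infty).\tag{3.2}
$$
Equality holds at $d=d'=0$. The terms of first order in $d$ show that $\omega=[r]r-r$ is orthogonal to $W^\infty$. In particular $r^{\mathrm T}\omega=0$, so $([r]r)^{\mathrm T}\omega=\|\omega\|^2$.

Now take $d=\epsilon r$ and $d'=-\epsilon\omega$. Then $[\mathbf 1+d](r+d')=(1+\epsilon)r-\epsilon^2[r]\omega$, and (3.2) becomes
$$
(1+\epsilon)^2f^2\le(1+\epsilon)^2f^2-2\epsilon^2f\|\omega\|^2+O(\epsilon^3).
$$
Hence $\omega=0$.

(2) *The set $Z=\{i\mid w_i^\tau\to0\}$ is admissible, and $r_Z=0$.*

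Subtract from $w^\tau$ an element of $W$ that has the same $Z$-components and has norm $O(\|w_Z^\tau\|)$. For large $\tau$ the result vanishes on $Z$ and is positive elsewhere. This proves (a).

For $i\notin Z$, the number $s_i^\tau=r_i^\tau/w_i^\tau$ has a finite limit, which is nonnegative by (1). The representatives form an affine space. Hence there is a convergent sequence of representatives $\tilde s^\tau$ that agree with $s^\tau$ outside $Z$. Its limit is a representative that is nonnegative outside $Z$, which proves (b). Finally, the minimality of $s^\tau$ gives $\|r_Z^\tau\|\le\|[w_Z^\tau]\tilde s_Z^\tau\|\to0$.

By (1) and (2), $f=\|r\|^2\le p-|Z|\le p-k$. □

## 4. Behavior of the sequence

In this section $\{x^{(\nu)}\}$ is a $\beta$-sequence, and no relation between $\beta$ and $\mu_{\max}$ is assumed. The sequence is bounded, $F(x^{(\nu)})$ decreases to a limit $F^*$, and $D^{(\nu)}\to0$. The first lemma adapts the argument of [14, lemma 3.1].

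**LEMMA 4.1**

Every accumulation point is face-optimal. The sequences $g(x^{(\nu)})$ and $\hat g^{(\nu)}$ converge to the same vector $g^*$, and $g^{*\mathrm T}x$ has the same value at all accumulation points. If $F$ is strictly convex, then $x^{(\nu)}$ converges.

*Proof*

Let $x^{(\nu_\tau)}\to\bar x$, let $\mathscr X$ be the smallest face containing $\bar x$, and let $y\in\mathscr X$. For a small fixed $t>0$ and all large $\tau$, the point $x^{(\nu_\tau)}+t(y-\bar x)$ lies in the current ellipsoid. Since $D^{(\nu)}\to0$, we get $F(\bar x+t(y-\bar x))\ge F(\bar x)$. By convexity, $\bar x$ solves $\langle\mathbf D_{\mathscr X}\rangle$.

The gradient of a differentiable convex function is constant on its set of minimizers over a convex set [6]. So $g$ takes only finitely many values at the accumulation points.

Every $y\in\Omega(x,\mu)$ satisfies $0\le\xi(y)\le2\xi(x)$. Therefore every accumulation point of $x^{(\nu_\tau+1)}$ or of $\hat x^{(\nu_\tau)}$ lies in $\mathscr X$. It has the value $F^*$, and so it solves $\langle\mathbf D_{\mathscr X}\rangle$. It follows that $g(x^{(\nu+1)})-g(x^{(\nu)})\to0$ and $\hat g^{(\nu)}-g(x^{(\nu)})\to0$.

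A bounded sequence with finitely many accumulation points, whose successive differences tend to zero, is convergent. This gives the convergence of the gradients. If $F$ is strictly convex, the same reasoning applies to $x^{(\nu)}$ itself.

For two accumulation points, the gradient inequality gives $g^{*\mathrm T}(\bar x'-\bar x)\le0$. By symmetry, equality holds. □

If $g^*=0$, the accumulation points minimize $F$ over $\mathbb R^n$, and (1.5) is trivial. **Until the end of section 6 we assume $g^*\ne0$.** Then no iterate minimizes $F$ over $\mathbb R^n$, so $D^{(\nu)}>0$. With $\bar x$ any accumulation point, define
$$
\Delta(x)=F(x)-F^*,\qquad \ell(x)=g^{*\mathrm T}(x-\bar x),\qquad h(x)=\beta^2\ell(x)+\lambda\Delta(x).\tag{4.1}
$$
We have $\ell\le h\le\Delta$ on $\mathbb R^n$, and all three functions tend to zero along the sequence. The function $h=\ell+\lambda(\Delta-\ell)$ is the objective function with its nonlinear part damped.

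Write $v=v(x^+)$. Since $0<\beta(e+\mu\|u\|)\le\Delta$ at each iterate, every subsequence contains a further one along which

- $x$ converges to a point $\bar x$;
- $\mu$, $v$, $u/\Delta$, $e/\Delta$ and $\Delta^+/\Delta$ converge;
- each $\xi_i/\Delta$ converges in $[0,\infty]$.

We call the collection of these limits a *limit step*, and denote them by $\mu,v,u,e,\Delta^+$. Thus $\Delta=1$ in a limit step. We also put
$$
I=\{i\mid\lim\xi_i/\Delta<\infty\}\subseteq E(\bar x),\qquad p=|I|,\qquad q=|E(\bar x)|-p,\qquad k=k(\bar x).
$$

**LEMMA 4.2**

In a limit step, $\ell/\Delta$ and $\ell^+/\Delta$ also converge. Denoting their limits by $\ell$ and $\ell^+$, we have $p\ge1$, $k\le p$, and
$$
\beta(e+\mu\|u\|)\le\Delta-\Delta^+\le e+u^{\mathrm T}v,\tag{4.2}
$$
$$
\Delta\le e+\sum_{i\in E(\bar x)}u_i,\tag{4.3}
$$
$$
\ell=\sum_{i\in I}u_i\le\sqrt{p-k}\,\|u_I\|,\qquad \ell-\ell^+=u_I^{\mathrm T}v_I.\tag{4.4}
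$$
If $k\ge1$, then $u_i\le0$ for some $i\in I$.

*Proof*

The relations (4.2) are the limits of (1.3) and of (2.1) with $y=x^+$. The relation (4.3) is the limit of (2.1) with $y=\bar x$, because $v(\bar x)$ tends to the indicator vector of $E(\bar x)$.

At the iterates of the subsequence, $s=[\xi]^{-1}u$ satisfies $As=\hat g\to g^*$. For $i\notin I$ we have $s_i=(u_i/\Delta)/(\xi_i/\Delta)\to0$. Hence $A_Is_I\to g^*$. It follows that $I\neq\emptyset$, and that there are vectors $s'$ with $A_Is'=g^*$ and $s'-s_I\to0$.

Since $\xi_I(\bar x)=0$, we have $\ell(y)=s'^{\mathrm T}\xi_I(y)$ for all $y$. Since $\xi_I=O(\Delta)$, the vectors $[\xi_I]s'/\Delta$ and $u_I/\Delta$ have the same limit. This proves the two equations in (4.4). If that limit is positive, then $s'>0$ eventually, so $F-F^*\ge\ell\ge0$ on $\mathscr P$ and $k=0$.

It remains to prove $k\le p$ and the inequality in (4.4). Projecting an iterate onto $\{y\mid\xi_I(y)=0\}$ moves it by $O(\Delta)$. So there is a point $x'\in\mathscr P$ with $E(x')=I$ (cf. [14, lemma 2.1]).

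Apply theorem 3.1 to $W=\operatorname{Im}A_I^{\mathrm T}$ and the linear function represented by $s'$. Let $Z$ be admissible, and put $\mathscr Y=\{y\in\mathscr P\mid\xi_Z(y)=0\}$. This face contains $\bar x$. By (b) we have $\ell\ge0$ on $\mathscr Y$, so $\bar x$ solves $\langle\mathbf D_{\mathscr Y}\rangle$. If $A_I^{\mathrm T}d$ is the vector in (a), then $x'+td\in\mathscr P$ and $E(x'+td)=Z$ for small $t>0$. Thus $E(\mathscr Y)=Z$, and $|Z|\ge k$.

In particular $k\le p$. Also, (3.1) gives $\ell(x)\le\sqrt{p-k}\,\|[\xi_I]s'\|$ at the iterates. Divide by $\Delta$ and take the limit. □

In a limit step, let $h$ and $h^+$ be the limits of $h/\Delta$ and $h^+/\Delta$, and let $N$ be as in lemma 2.2. Put $c_1=\beta\lambda\mu_{\min}/(2\sqrt m)$.

**LEMMA 4.3**

Every limit step satisfies
$$
h-h^+\ge\beta\|v_I\|N+\beta(1-\beta)e,\qquad h-h^+\ge c_1\Delta.\tag{4.5}
$$
For all large $\nu$, we have $h^{(\nu+1)}<h^{(\nu)}$ and $\frac12c_1\Delta^{(\nu)}\le h^{(\nu)}\le\Delta^{(\nu)}$.

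*Proof*

By (4.2) and (4.4), lemma 2.2 applies and $h-h^+\ge X$. By (4.3),
$$
\Delta\le e+\sqrt m\|u\|\le(\sqrt m/\mu_{\min})(e+\mu\|u\|).
$$
So (4.5) follows from (2.2).

Every subsequence contains one that defines a limit step. Hence $h^{(\nu)}-h^{(\nu+1)}\ge\frac12c_1\Delta^{(\nu)}$ for all large $\nu$. Since $h^{(\nu)}\to0$, summing this inequality gives the lower bound on $h^{(\nu)}$. □

## 5. Proof of the main theorem

By lemma 4.1, only (1.5) remains to be proved. Suppose, to the contrary, that
$$
k(\bar x)>\lambda|E(\bar x)|\quad\text{for every accumulation point }\bar x.\tag{5.1}
$$
For large $\nu$ we put $z_i^{(\nu)}=\log(\xi_i^{(\nu)}/h^{(\nu)})$. By lemma 4.3, the increments of $z_i$ are at least $\log(1-\mu_{\max})$. The same lemma shows that the set $I$ of a limit step consists of the indices for which $z_i$ stays bounded above.

The function
$$
-\sum_{i\in I}z_i=p\log h-\sum_{i\in I}\log\xi_i
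$$
is the local Karmarkar potential function of [13, 14], formed with $h$. Along the subsequence defining a limit step, its reduction in one iteration tends to
$$
\Gamma=p\gamma-\sum_{i\in I}\phi(v_i),\qquad\text{where }\ \gamma=\log(h/h^+)\in[c_1,\infty].\tag{5.2}
$$
We put $\theta=\|v_I\|/\sqrt p$.

**LEMMA 5.1**

Assume (5.1). There is $\rho\in(0,1)$ such that the following statements hold for every limit step with $\theta\le\min\{1/2,\,1-\mu_{\max}\}$ and every $\rho_1\in(0,1)$.

(i) If $\theta h\le\rho_1(h-h^+)$, then $\Gamma\ge(1-\rho_1)\gamma$.

(ii) If $\theta\le\rho_1\beta/(1+\beta)$, then $\Gamma\ge(1-\max\{\rho,\rho_1\})\,c_1$.

*Proof*

(i) We have $\theta\le\rho_1(1-h^+/h)$. The function $\phi$ is convex and increasing, with $\phi(0)=0$, so $\phi(\theta)\le\rho_1\gamma$. Lemma 2.3 now gives $\Gamma\ge p(1-\rho_1)\gamma$.

(ii) Let $T=E(\bar x)\setminus I$. Using (4.3), (4.4) and the Cauchy–Schwarz inequality, we have
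$$
\begin{aligned}
h=\beta^2\ell+\lambda\Delta&\le\ell+\lambda\sum_{i\in T}u_i+\lambda e\\
&\le\sqrt{p-k}\,\|u_I\|+\lambda\sqrt q\,\|u_T\|+\lambda e\\
&\le\sqrt{p-k+\lambda q}\;N+\lambda e,
\end{aligned}
$$
because $N^2\ge\|u_I\|^2+\lambda\|u_T\|^2$.

The assumption (5.1) says precisely that $p-k+\lambda q<\beta^2p$. There are finitely many triples $(p,q,k)$. Hence there is one $\rho\in(0,1)$ such that $h\le\rho\beta\sqrt p\,N+\lambda e$ in every limit step. Multiplying by $\theta$ and using (4.5), we obtain
$$
\theta h\le\rho\beta\|v_I\|N+\rho_1\beta(1-\beta)e\le\max\{\rho,\rho_1\}(h-h^+).
$$
Now apply (i). □

*Proof of theorem 1.1*

Every limit step has $\theta\le\mu_{\max}<1/2$. Lemma 5.1(ii), with $\rho_1=\mu_{\max}(1+\beta)/\beta<1$, gives a constant $c>0$ such that $\Gamma\ge2c$ in every limit step.

On the other hand, lemma 2.4 provides a subsequence along which $\sum_{i\in I}(z_i^+-z_i)\le c$. It contains a subsequence defining a limit step with the same set $I$, and this limit step has $\Gamma\le c$. The contradiction disproves (5.1). □

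## 6. Large step-sizes

For large step-sizes, lemma 2.3 may not be applicable. We supplement it with an inequality of the type used for exact steps by Dikin and Roos [4] and by Monteiro and Tsuchiya [7]. We prove the version that we need.

**LEMMA 6.1**

Let $w\in\mathbb R^p$, $\|w\|<1$, $\min_iw_i\le0$, and $\mathbf 1^{\mathrm T}w>\|w\|^2$. Put $t=\|w\|^2/\mathbf 1^{\mathrm T}w$. Then $\sum_i\phi(w_i)<p\,\phi(t)$.

*Proof*

Replacing the negative components by zero does not decrease the left side and does not increase $t$. So we may assume $w\ge0$ and $w_p=0$. Let $a=\max_i w_i$; then $0<t\le a<1$. Put
$$
V=\sum_{i<p}(w_i-t)^2=(p-1)t^2-\|w\|^2,\qquad \psi(y)=\frac{\phi(y)-y}{y^2}=\sum_{j\ge0}\frac{y^j}{j+2}.
$$
We have
$$
(p-1)\phi(t)=V\frac{\phi(t)}{t^2}+\mathbf 1^{\mathrm T}w+\|w\|^2\psi(t),\qquad \sum_i\phi(w_i)\le\mathbf 1^{\mathrm T}w+\|w\|^2\psi(a).
$$
Therefore
$$
p\,\phi(t)-\sum_i\phi(w_i)\ge\phi(t)+V\frac{\phi(t)}{t^2}-\|w\|^2\bigl(\psi(a)-\psi(t)\bigr).\tag{6.1}
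$$

In $\mathbb R^{p-1}$, the vector $w-t\mathbf 1$ is orthogonal to $w$. Hence $(a-t)^2\le(1-a^2/\|w\|^2)V$. Also $\phi(t)\ge t/(1-t/2)\ge t+t^3$, so $\phi(t)/t^2\ge a+1/a$. Thus
$$
V\frac{\phi(t)}{t^2}\ge\|w\|^2\,\frac{1+a^2}{1+a}\cdot\frac{(a-t)^2}{a(1-a)}.\tag{6.2}
$$

The coefficients of the power series $\psi'$ increase from $1/3$ to $1$. Hence $(1-y)\psi'(y)\le\kappa:=(1+2a)/3$ on $[0,a]$. Using $(1-t)^2\le1-a+(a-t)^2/a$, we get
$$
\psi(a)-\psi(t)\le\kappa\left(\phi(t)+\log\frac{(1-t)^2}{1-a}\right)\le\kappa\left(\phi(t)+\frac{(a-t)^2}{a(1-a)}\right).\tag{6.3}
$$

Finally, $\kappa\le(1+a^2)/(1+a)\le1$, the first inequality being equivalent to $(1-a)(2-a)\ge0$. By (6.2) and (6.3), the right side of (6.1) is at least $(1-\|w\|^2)\phi(t)>0$. □

We keep the assumption (5.1), and let $\mu_{\max}\le\bar\mu$ and $\beta\ge1/2$. Put
$$
\theta_0=\min\{1-\bar\mu,\,1/4\},\qquad p_0=\theta_0^{-2},\qquad C_0=p_0\,\phi(\bar\mu).
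$$
A limit step is called *short* if $\theta\le\theta_0$, and *long* otherwise. Lemma 5.1(ii) with $\rho_1=3/4$ gives a constant $c_2>0$ such that
$$
\Gamma\ge c_2\quad\text{in every short step.}\tag{6.4}
$$
All limit steps with $p\ge p_0$ are short. If $p<p_0$, then $\lambda|E(\bar x)|<k<p_0$, and (5.2) and (4.3) give
$$
\Gamma\ge\gamma-C_0,\qquad\Delta\le e+\sqrt{p_0/\lambda}\;\|u\|.\tag{6.5}
$$

**LEMMA 6.2**

There are $\epsilon,c_0>0$, depending only on $\bar\mu$, such that $\Gamma\ge c_0$ in every long step with $\lambda\le\epsilon$ and $\lambda e\le\epsilon\|u\|$.

*Proof*

Such a step has $u\ne0$, by (6.5). The relations between $u,e,\Delta,\Delta^+,\ell,\ell^+,h,h^+$ are homogeneous, so in this proof we normalize by $\|u\|=1$.

If the lemma is false, there is a sequence of long steps, possibly from different problems, with $\lambda\to0$, $\lambda e\to0$ and $\limsup\Gamma\le0$. We may assume that $p<p_0$ is fixed, and that $\mu\in[\theta_0,\bar\mu]$ and $u_I\in\mathbb R^p$ converge.

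By (2.3), $v_I$ and $\mu u_I$ have the same limit $w$. It satisfies $\theta_0\le\|w\|\le\bar\mu$, and $\min_iw_i\le0$ by lemma 4.2. By (6.5), $0\le\lambda\Delta^+\le\lambda\Delta\to0$. Hence (4.4) gives
$$
\mu h\to\mathbf 1^{\mathrm T}w,\qquad\mu h^+\to\mathbf 1^{\mathrm T}w-\|w\|^2 .
$$
The second limit is nonnegative. If it is zero, then $\Gamma\to\infty$. If it is positive, then $\Gamma$ has a positive limit by lemma 6.1. Both cases contradict the choice of the sequence. □

In the remaining long steps, the potential function may increase. We show that such steps reduce $\Delta$ by so large a factor that a bounded correction term compensates for the increase. Put $R=\lambda\Delta/h\ge\lambda$.

**LEMMA 6.3**

There are $\eta,R_0,\lambda_0\in(0,1)$, depending only on $\bar\mu$, with the following property. Let $\lambda\le\lambda_0$ and $\Psi=\log\min\{R,R_0\}$. Then there is $c_3>0$ such that
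$$
\Gamma-\eta(\Psi^+-\Psi)\ge c_3\tag{6.6}
$$
in every limit step with $p<p_0$ and $\gamma<\infty$.

*Proof*

Put
$$
\rho_0=(1-1/p_0)^{1/4},\qquad R_0=\min\left\{1-\rho_0,\ \frac1{1+2\sqrt{p_0}/\epsilon}\right\},\qquad \eta=\frac12\min\left\{1-\rho_0,\ \frac{c_0}{c_0+C_0}\right\},
$$
and let $\lambda\le\epsilon$. Since $R^+=R\,(\Delta^+/\Delta)\exp\gamma$, we always have $\Psi^+-\Psi\le\gamma$. If $R\ge R_0$, then $\Psi^+-\Psi\le0$. We distinguish four cases.

(1) *The step is short and $R\ge R_0$.* By (6.4), the left side of (6.6) is at least $c_2$.

(2) *The step is short and $R<R_0$.* Since $h=\beta^2\ell+Rh$, $k\ge1$ and $\|u_I\|\le N$, (4.4) gives
$$
\rho_0h\le\beta^2\ell\le\beta\sqrt{p-1}\,N\le\rho_0^2\,\beta\sqrt p\,N .
$$
By (4.5), $\theta h\le\rho_0(h-h^+)$. Lemma 5.1(i) yields $\Gamma\ge2\eta\gamma$. So the left side of (6.6) is at least $\eta\gamma\ge\eta c_1$.

(3) *The step is long and $\lambda e\le\epsilon\|u\|$.* By lemma 6.2 and (6.5),
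$$
\Gamma\ge\max\{c_0,\gamma-C_0\}\ge\frac{c_0\gamma}{c_0+C_0}\ge2\eta\gamma .
$$
We conclude as in (2).

(4) *The step is long and $\lambda e>\epsilon\|u\|$.* Recall that $\Delta=1$. By (4.2), $e\le1/\beta\le2$, so $\|u\|<2\lambda/\epsilon$. Hence $h\le\sqrt{p_0}\|u\|+\lambda\le\lambda/R_0$, that is, $R\ge R_0$.

Put $\delta=\lambda+2\sqrt{\lambda p_0}/\epsilon$. By (6.5) and (4.2),
$$
e\ge1-2\sqrt{\lambda p_0}/\epsilon,\qquad\Delta^+\le1-\beta e\le\delta .
$$
If $\delta\le1/2$, then (4.5) gives $h\ge\beta(1-\beta)e\ge\lambda/8$, so $R\le8$. Therefore $\Psi^+-\Psi\le\gamma+\log(8\delta/R_0)$. By (6.5), the left side of (6.6) is at least
$$
-C_0+\eta\log\frac{R_0}{8\delta}.
$$
This exceeds one if $\lambda$ is below a number depending only on $\bar\mu$. □

*Proof of theorem 1.2*

Choose $\beta_0\in[1/2,1)$ with $1-\beta_0^2\le\lambda_0$. Let $\beta\ge\beta_0$, and assume (5.1). The values of $\Psi$ lie in an interval of some finite length $H$. Choose an integer $K$ with $K\min\{c_2,c_3\}-\eta H\ge2$.

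Apply lemma 2.4, with $c=1$, to the sequence $z^{(K\nu)}$. We obtain a set $I$ and a sequence of blocks of $K$ consecutive iterations, over each of which $\sum_{i\in I}z_i$ increases by at most one. Pass to a subsequence so that each of the $K$ positions in the block defines a limit step. The first of these has the index set $I$, so $I\ne\emptyset$.

None of the $K$ limit steps has $\gamma=\infty$, since otherwise the increase over a block would tend to infinity. Hence all increments of $z$ within the blocks are bounded, and the $K$ limit steps have the same index set $I$. The increase over a block tends to the sum of their $K$ values of $\Gamma$.

If $p\ge p_0$, this sum is at least $Kc_2\ge2$ by (6.4). If $p<p_0$, the correction terms in (6.6) telescope, and the sum is at least $Kc_3-\eta H\ge2$. In both cases we have a contradiction. □

## 7. Sharpness

*Proof of theorem 1.3*

Let $\mathscr Y$ attain the minimum in (1.4), and let $\mathscr X$ be the smallest face containing $x^*$. Put
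$$
E=E(x^*),\qquad p=|E|,\qquad Z=E(\mathscr Y),\qquad S=E\setminus Z .
$$
The hypothesis says that $|S|>\beta^2p$.

Since $x^*$ is face-optimal, $g^*=g(x^*)$ lies in $\operatorname{Im}A_E$. Thus $\ell(A_E^{\mathrm T}d)=g^{*\mathrm T}d$ defines a linear function on $W=\operatorname{Im}A_E^{\mathrm T}$. Since $x^*$ solves $\langle\mathbf D_{\mathscr Y}\rangle$, this function is nonnegative on the cone
$$
\mathscr K=\{w\in W\mid w\ge0,\ w_Z=0\}.
$$
It is even positive on $\mathscr K\setminus\{0\}$. Otherwise $\{y\in\mathscr Y\mid g^{*\mathrm T}(y-x^*)=0\}$ would be a face properly containing $\mathscr X$, contrary to dual nondegeneracy.

The set $\{w\in\mathscr K\mid w_S>0\}$ is nonempty, and $\ell(w)-\sum_{i\in S}\log w_i$ therefore has a minimizer $w^0$ on it. By stationarity, $\ell$ has a representative $s$ with $s_i=1/w_i^0$ for $i\in S$. Then $s^{\mathrm T}w^0=|S|$ and $\|[w^0]s\|=\sqrt{|S|}$.

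Add to $w^0$ a small positive element of $W$. We obtain $w=A_E^{\mathrm T}d>0$ with $s^{\mathrm T}w>\beta\sqrt p\,\|[w]s\|$. Choose $\theta\in(0,\mu/\sqrt p)$ such that
$$
\theta\,s^{\mathrm T}w>\beta\mu\,\|[w]s\|.\tag{7.1}
$$

For small $t>0$, the point $x(t)=x^*+td$ is interior. The step from $x(t)$ to $x((1-\theta)t)$ has scaled length $(p\theta^2+O(t^2))^{1/2}<\mu$. It decreases $F$ by $t\theta\,s^{\mathrm T}w+o(t)$.

For $y\in\Omega(x(t),\mu)$, convexity gives
$$
F(y)-F(x^*)\ge s^{\mathrm T}\xi_E(y)\ge t\,s^{\mathrm T}w-t\mu\|[w]s\|.
$$
Since $F(x(t))-F(x^*)=t\,s^{\mathrm T}w+o(t)$, we have $D(x(t),\mu)\le t\mu\|[w]s\|+o(t)$. By (7.1), $x^{(\nu)}=x((1-\theta)^\nu t_0)$ is a $\beta$-sequence for every sufficiently small $t_0>0$. □

*Proof of corollary 1.4*

(i) Each vertex lies on at least $n$ facets, and their sets $E(\mathscr Y)$ are disjoint. Hence $\beta^*(\mathscr P)\ge\sqrt{1-1/n}\ge1/\sqrt2$, and $\beta/(1+\beta)>\sqrt2-1$. So theorem 1.1 or theorem 1.2 provides an accumulation point $x^*$ satisfying (1.5).

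Suppose that $k(x^*)>0$. Take a facet $\mathscr Y$ containing a face that attains the minimum in (1.4), and a vertex $x$ of the smallest face containing $x^*$. Then $x\in\mathscr Y$ and
$$
|E(\mathscr Y)|\le k(x^*)\le(1-\beta^2)|E(x)|,
$$
which contradicts $\beta>\beta^*(\mathscr P)$. Thus $x^*$ is optimal. All accumulation points have the same objective value, so all are optimal.

(ii) Let $(\mathscr Y,x^*)$ attain the maximum in (1.6), and take $j\in E(\mathscr Y)$. Put
$$
F(x)=\sum_{i\in E(x^*)}\xi_i(x)-M\xi_j(x)+\tfrac12\|x-x^*\|^2 .
$$
The linear part of $F$ increases strictly along every edge from $x^*$ that lies in $\mathscr Y$. For large $M$ it decreases strictly along every other edge from $x^*$, and at least one such edge exists.

Hence $x^*$ solves $\langle\mathbf D_{\mathscr Y}\rangle$, is dual nondegenerate, and is not optimal. Since $k(x^*)\le|E(\mathscr Y)|<(1-\beta^2)|E(x^*)|$, theorem 1.3 applies. □

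Some relation between $\beta$ and the step-size is necessary in theorems 1.1 and 1.2. Let
$$
\mathscr P=[0,1]\times[-1,1],\qquad F(x)=-x_1+\tfrac12\|x\|^2,\qquad\beta<\theta<\mu .
$$
Consider the points $(\epsilon t^2,t)$, where $t$ is multiplied by $\sqrt{1-\theta}$ in each step. The scaled length of the step tends to $\theta$ as $t\to0$. The decrease is $\theta(\frac12-\epsilon)t^2+O(t^4)$, while $D\le(\frac12+\mu\epsilon)t^2+O(t^4)$.

For small $\epsilon>0$ and a small initial $t>0$, we therefore have a $\beta$-sequence. Its limit is the origin, where $k=|E|=1$, so (1.5) fails. In particular, necessarily $\beta_0(\bar\mu)\ge\bar\mu$.

## 8. Concluding remark

We have determined, in terms of the subproblems associated with faces, where the affine scaling algorithm can converge under a fraction-of-optimal-decrease rule. Three points remain open. We have not decided whether a point with equality in (1.5) can be a limit. Theorem 1.3 does not cover dual degenerate points, for which (1.5) may not be the best bound. Finally, the constant $\beta_0(\bar\mu)$ comes from a compactness argument, and we do not know whether $\beta>\mu_{\max}$ is already sufficient for (1.5).

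## References

[1] J.F. Bonnans and M. Bouhtou, The trust region affine interior point algorithm for convex and nonconvex quadratic programming, RAIRO Rech. Opér. 29 (1995) 195–217.

[2] T.F. Coleman and Y. Li, A trust region and affine scaling interior point method for nonconvex minimization with linear inequality constraints, Math. Progr. 88 (2000) 1–31.

[3] I.I. Dikin, Iterative solution of problems of linear and quadratic programming, Sov. Math. Doklady 8 (1967) 674–675.

[4] I.I. Dikin and C. Roos, Convergence of the dual variables for the primal affine scaling method with unit steps in the homogeneous case, J. Optim. Theory Appl. 95 (1997) 305–321.

[5] I.I. Dikin and V.I. Zorkaltsev, *Iterative Solutions of Mathematical Programming Problems* (Nauka, Novosibirsk, 1980).

[6] O.L. Mangasarian, A simple characterization of solution sets of convex programs, Oper. Res. Lett. 7 (1988) 21–26.

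[7] R.D.C. Monteiro and T. Tsuchiya, Global convergence of the affine scaling algorithm for convex quadratic programming, SIAM J. Optim. 8 (1998) 26–58.

[8] R.D.C. Monteiro and Y. Wang, Trust region affine scaling algorithms for linearly constrained convex and concave programs, Math. Progr. 80 (1998) 283–313.

[9] J.J. Moré and D.C. Sorensen, Computing a trust region step, SIAM J. Sci. Stat. Comput. 4 (1983) 553–572.

[10] J. Sun, A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions, Math. Progr. 60 (1993) 69–79.

[11] P. Tseng, Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization, J. Global Optim. 30 (2004) 285–300.

[12] P. Tseng and Z.-Q. Luo, On the convergence of the affine-scaling algorithm, Math. Progr. 56 (1992) 301–319.

[13] T. Tsuchiya, Global convergence of the affine scaling methods for degenerate linear programming problems, Math. Progr. 52 (1991) 377–404.

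[14] T. Tsuchiya, Global convergence of the affine scaling algorithm for primal degenerate strictly convex quadratic programming problems, Ann. Oper. Res. 47 (1993) 509–539.

[15] Y. Ye, An extension of Karmarkar's algorithm and the trust region method for quadratic programming, in: *Progress in Mathematical Programming*, ed. N. Megiddo (Springer, 1989) pp. 49–63.

[16] Y. Ye and E. Tse, An extension of Karmarkar's projective algorithm for convex quadratic programming, Math. Progr. 44 (1989) 157–179.
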